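# One Unknown Index Makes an Expressive Description Logic with Rational Grading Undecidable over Finite Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers part restrictions whose rational threshold, the *index*, is unknown. For the Description Logic $\mathcal{ALCQPIH}_{R^+}$ we ask whether a concept is satisfiable for some value of the index. If every object has finitely many neighbours on every role, as the definition of the logic requires, we prove that the question is undecidable with one unknown index and one transitive role. Without transitive roles, or with finiteness required of simple roles only, it is decidable for one unknown index and undecidable for two. The lower bounds use Hilbert's tenth problem. The upper bound rests on a decision procedure for strict inequalities that are linear in integer unknowns, with coefficients affine in one real parameter from $(0,1)$.

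## 1 Introduction

Description Logics (DLs) describe an object through its neighbours on roles. The DL $\mathcal{ALCQIH}_{R^+}$ has transitive roles, role hierarchies, inverse roles and qualifying number restrictions, and it is decidable [8]. Yanchev [19] adds *part restrictions*, obtaining $\mathcal{ALCQPIH}_{R^+}$, and presents a tableaux algorithm for it. The part restriction $MrR.C$ says that the proportion of $R$-neighbours in $C$ exceeds the rational *index* $r$.

Stronger arithmetic on neighbours is also decidable, in modal logic [6] and in DLs [2]. For the two-variable guarded fragment with local Presburger constraints, both satisfiability and finite satisfiability are decidable [3], and tight complexity bounds are now known [11, 4]. In all these results the coefficients are given numbers.

The *indices technique* of [19] suggests that more may be possible. It decides whether a cluster of counteracting part restrictions can be satisfied by checking inequalities such as $r_1+r_2<1$, and so treats all values of the indices at once. Such answers are useful when a qualified majority has yet to be fixed. For example,
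$$MrR.A\sqcap MrR.B\ \sqsubseteq\ \exists R.(A\sqcap B)$$
holds exactly for $r\ge\frac12$.

Unknown coefficients have been studied in arithmetic. Presburger arithmetic with multiplication by one unknown *integer* is decidable [5], and its existential fragment is in NP [13]. The common theory of the structures $(\mathbb R,<,+,\mathbb Z,\alpha\mathbb Z)$, for irrational $\alpha$, is decidable [7], but its signature has the set $\alpha\mathbb Z$ rather than the map $n\mapsto\alpha n$. These results do not cover an unknown rational multiplier whose rounded products may be multiplied again.

Here we determine how many unknown indices $\mathcal{ALCQPIH}_{R^+}$ can bear. The table gives the status of the question whether a concept is satisfiable for some values of its unknown indices.

| Roles with finitely many neighbours | One unknown | Two unknowns |
|---|---|---|
| all roles, as defined in [19] | undecidable (Theorem 1) | undecidable (Theorem 2) |
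| simple roles only | decidable (Theorem 3) | undecidable (Theorem 2) |

The second row also applies to the logic without transitive roles. The results hold when the indices are confined to any prescribed open interval with rational endpoints. Finally, we show that extending Theorem 3 to complementary indices $r$ and $1-r$ would make Roth's approximation theorem effective.

## 2 Syntax and Semantics

A *role* is a role name or its inverse. Some role names, together with their inverses, are transitive. A *role hierarchy* is a finite acyclic set of inclusions $R\sqsubseteq S$. We write $\sqsubseteq^*$ for its closure under inversion, reflexivity and transitivity. A role $S$ is *simple* if there is no transitive $T\sqsubseteq^*S$.

Concepts are built from concept names by $\neg$, $\sqcap$, $\exists R.C$ and, for simple $R$, by ${\geqslant}nR.C$ and $MrR.C$, where $r\in(0,1)$ is rational. We use $\top,\bot,\sqcup,\forall,\leqslant$ and $WrR.C=\neg MrR.\neg C$ as abbreviations.

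In an interpretation $\mathcal I$, let $R^{\mathcal I}(o)$ be the set of $R$-neighbours of $o$, and let $R^{\mathcal I}(o,C)=R^{\mathcal I}(o)\cap C^{\mathcal I}$. Then
$$(MrR.C)^{\mathcal I}=\{o\mid \sharp R^{\mathcal I}(o,C)>r\cdot\sharp R^{\mathcal I}(o)\}.$$
The other constructors have their usual meaning.

An interpretation is *strong* if $R^{\mathcal I}(o)$ is finite for all $o$ and all roles $R$. It is *weak* if this holds for all simple roles. The two notions coincide when there are no transitive roles, but differ in general. For instance, with $F\sqsubseteq T$ and $T$ transitive,
$$\neg\exists F^-.\top\sqcap\exists F.\top\sqcap\forall T.(\exists F.\top\sqcap{\leqslant}1F^-.\top)$$
has a weak model and no strong one. The definition in [19] asks for strong interpretations, while the path construction there produces weak ones. We treat both, and our proofs do not depend on the results of [19].

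**Definition 1.** A *$k$-schema* $D$ is a concept, given with a role hierarchy, in which each index is one of the variables $\rho_1,\dots,\rho_k$. A *mixed* $k$-schema may also contain numerical indices. We write $D[r_1,\dots,r_k]$ for the result of substituting rationals for the variables.

Throughout, $J$ is the set of rationals in an interval $(p/q,\,p'/q)$, where $0\le p<p'\le q$ are fixed integers. The unrestricted problem is the case $p=0$, $p'=q=1$. All proofs are in the appendix.

## 3 Systems of Inequalities as Concepts

We first rescale the index. The function
$$\tau(r)=\frac{qr-p}{p'-qr}$$
is an increasing bijection from $J$ onto the positive rationals.

**Definition 2.** A *$k$-system* has unknowns ranging over $\mathbb N$ and parameters $t_1,\dots,t_k$. It is a finite conjunction of linear equations and inequalities with integer coefficients, and of conditions $u\le t_iv$ and $u>t_iv$, where $u,v$ are unknowns.

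With an auxiliary unknown, a system can express $u=\lfloor t_iv\rfloor$. The next lemma represents the unknowns by numbers of neighbours of one object.

**Lemma 1.** *From a $k$-system $\Sigma$, $k\ge1$, with a distinguished unknown $x$, one can construct a $k$-schema $\mathrm{Star}_\Sigma$ without transitive roles, a role name $R$ and a concept name $A$ such that the following hold for all $\bar r\in J^k$ and $t_i=\tau(r_i)$.*

*(a) If $o$ satisfies $\mathrm{Star}_\Sigma[\bar r]$ in $\mathcal I$, then $\Sigma$ has a solution with $x=\sharp R^{\mathcal I}(o,A)$. Moreover, no $R$-neighbour of $o$ is an $R$-neighbour of another object.*

*(b) Every solution of $\Sigma$ arises in this way from a finite star, that is, a tree of depth at most one with root $o$.*

## 4 The Lower Bounds

### 4.1 One index

For $t>0$ put
$$c_0(t)=1,\qquad c_{i+1}(t)=\lfloor t\,c_i(t)\rfloor .$$
Define integer polynomials $d_1,d_2,\dots$ in $c_1,c_2,\dots$ by
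$$d_i=c_i-\sum_{j=1}^{i-1}d_jc_{i-j}.$$
Thus $d_1=c_1$ and $d_2=c_2-c_1^2$. For an integer $t$, all $d_i$ with $i\ge2$ vanish. For a rational $t$, the rounding errors can store any tuple.

**Lemma 2.** *For all positive integers $x_2,\dots,x_m$ there is a rational $t>0$ such that $d_i(c_1(t),\dots,c_i(t))=x_i$ for $2\le i\le m$.*

We take $t$ near the dominant root of a linear recurrence, an idea from the theory of $\beta$-expansions [15]. For undecidability results about expressions with floors and unrestricted multiplication, see [1].

By Lemma 1, an object can be forced to have exactly $c_i(t)$ private neighbours in a given concept. If we impose this on every member of a finite set, we multiply the size of the set by $c_i(t)$. Counting of this kind is familiar from finite model reasoning [12], and one transitive role with finite neighbourhoods makes it available.

**Lemma 3.** *From an integer polynomial $G(c_1,\dots,c_m)$ one can construct a 1-schema $D_G$ with one transitive role name such that, for every $r\in J$ and $t=\tau(r)$,*
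$$D_G[r]\text{ has a strong model}\iff G(c_1(t),\dots,c_m(t))\ge0 .$$

**Theorem 1.** *Over strong interpretations, the following questions about a 1-schema $D$ are undecidable, even with one transitive role name and no number above 1 in number restrictions.*

1. *Is $D[r]$ satisfiable for some $r\in J$?*
2. *Is $D[r]$ satisfiable for all $r\in J$?*

*Moreover, the set of subsumptions between 1-schemata that hold in strong interpretations for all $r\in J$ is not recursively enumerable.*

For each given $r$, satisfiability of $D_G[r]$ is settled by evaluating a polynomial. The undecidability therefore comes entirely from not knowing the index.

### 4.2 Two indices without transitive roles

Suppose two parameters lie on either side of an integer $B$. Together they can certify exact multiplication by $B$, and their difference serves as a second multiplier. We pack several integers into that multiplier as digits, as in Kronecker substitution.

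**Lemma 4.** *It is undecidable whether a 2-system is solvable for some positive rational values of its parameters.*

**Theorem 2.** *It is undecidable whether a 2-schema without transitive roles is satisfiable for some $(r_1,r_2)\in J^2$. This holds over weak, strong and finite interpretations.*

## 5 Optimality of the Lower Bounds

We now show that Theorem 1 needs the finiteness of transitive neighbourhoods, and that Theorem 2 needs its second index. The first step is a standard unravelling.

**Lemma 5.** *From a mixed 1-schema $D$ one can compute finitely many 1-systems such that, for every rational $r\in(0,1)$, $D[r]$ has a weak model iff one of them is solvable at $t=r$.*

An *open system* is a finite set of inequalities
$$\ell_i(t,x)=a_i(x)+t\,b_i(x)>0,$$
where $a_i,b_i$ are affine functions of $x=(x_1,\dots,x_d)$ with integer coefficients. A *real solution* is a pair $(t,x)\in\mathbb R\times\mathbb R^d$ satisfying them. It is an *integer solution* if $x\in\mathbb Z^d$.

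We search for integer solutions by branching on hyperplanes, as Lenstra [10] does for polyhedra and Khachiyan and Porkolab [9] do for convex semialgebraic sets. In our case the feasible $x$ form a union of polyhedra, which need not be convex. The following lemma supplies the hyperplanes.

**Lemma 6.** *Suppose an open system with $d\ge1$ has no integer solution. Then for every real $t_0$ there are $\varepsilon>0$ and a nonzero integer linear form $f$ such that $f(x)$ is bounded over all real solutions with $t_0<t<t_0+\varepsilon$. The same holds to the left of $t_0$.*

**Lemma 7.** *It is decidable whether an open system has an integer solution with $0<t<1$.*

**Theorem 3.** *It is decidable whether a mixed 1-schema has a weak model for some $r\in J$. In particular, this is decidable for strong models when there are no transitive roles.*

The indices technique treats separately the clusters in which two indices add up to 1, since these force an exact proportion. Such pairs lie between Theorems 2 and 3.

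Roth's theorem [16] says that, for a real algebraic irrational $\xi$ and $\kappa>2$, only finitely many reduced fractions $u/v$ satisfy $|\xi-u/v|<v^{-\kappa}$. Roth's proof gives no bound on $v$.

**Proposition 1.** *Suppose it is decidable whether a 2-schema without transitive roles is satisfiable at $(r,1-r)$ for some rational $r\in(0,1)$. Then a bound on $v$ in Roth's theorem is computable from $\xi$ and a rational $\kappa>2$.*

## 6 Conclusion

Over strong interpretations, no algorithm can extend the indices technique so as to tell, for every $\mathcal{ALCQPIH}_{R^+}$-concept with one unknown index, whether a suitable value exists. Over weak interpretations such an algorithm exists for one unknown index and does not exist for two. We leave open the complexity of the decidable case, and the decidability of the complementary case of Proposition 1.

## Appendix

Besides Roth's theorem, we use three classical results.

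- Solvability of integer polynomial equations is undecidable, both over the integers and over the positive integers [14].
- The first-order theory of the ordered field of reals is decidable [17].
- Let $\pi:\mathbb R\to\mathbb R^d$ be a polynomial map such that $f\circ\pi$ is nonconstant for every nonzero integer linear form $f$. Then $\pi(s)$ is equidistributed modulo $\mathbb Z^d$ as the real variable $s$ tends to $+\infty$ [18].

### Proof of Lemma 1

We first rewrite $\Sigma$, using additional unknowns, so that each condition is either $x_i=1$ or
$$\sum_{i\in I}x_i\ \bowtie\ r_l\sum_{i\in I'}x_i,\qquad I\subseteq I',\quad{\bowtie}\in\{\le,>\}.\tag{1}$$

The condition $u\bowtie\tau(r_l)v$ is equivalent to $w\bowtie r_l(w+w')$, where
$$w=p'u+pv,\qquad w'=(q-p')u+(q-p)v.$$

It remains to treat the linear conditions. Using slack unknowns, unknowns equal to 1 and copies of unknowns, we turn them into equations $L=L'$ in which each side is a sum of distinct unknowns. For each equation take fresh unknowns $z,w,e$. Require $e=1$ and, for both $H=L$ and $H=L'$,
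$$H+z\le r_1(H+z+w),\qquad H+z+e>r_1(H+z+e+w).$$
These conditions say that $L+z=\lfloor r_1w/(1-r_1)\rfloor=L'+z$. They can be met exactly when $L=L'$.

Take a concept name $A_i$ for each unknown $x_i$, and write $A_I=\bigsqcup_{i\in I}A_i$. Let $A$ be the name for $x$. For the $j$-th condition of the form (1), take a role name $S_j\sqsubseteq R$. The schema $\mathrm{Star}_\Sigma$ is the conjunction of:

- $\forall R.{\leqslant}1R^-.\top$, and $\forall R.\neg(A_i\sqcap A_{i'})$ for all $i\ne i'$;
- ${\geqslant}1R.A_i\sqcap{\leqslant}1R.A_i$ for each condition $x_i=1$;
- $\forall S_j.A_{I'}\sqcap\forall R.(\neg A_{I'}\sqcup\exists S_j^-.\top)$ for the $j$-th condition (1);
- for the same condition, $M\rho_lS_j.A_I$ if $\bowtie$ is $>$, and its negation otherwise.

Suppose $o$ satisfies $\mathrm{Star}_\Sigma[\bar r]$. Each $R$-neighbour of $o$ has $o$ as its only $R$-predecessor. If such a neighbour is in $A_{I'}$, it has an $S_j$-predecessor, which must therefore be $o$. Hence $S_j^{\mathcal I}(o)=R^{\mathcal I}(o,A_{I'})$, and the numbers $\sharp R^{\mathcal I}(o,A_i)$ solve the system. This proves (a).

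For (b), give $o$ exactly $x_i$ fresh $R$-successors in $A_i$ for each $i$, and join $o$ by $S_j$ to those in $A_{I'}$. ∎

### Proof of Lemma 2

Put $x_{m+1}=1$, and let the integer $x_1$ tend to infinity. Define
$$Q(z)=1-\sum_{j=1}^{m+1}x_jz^j,\qquad \frac1{Q(z)}=\sum_{i\ge0}c'_iz^i .$$
The $c'_i$ are integers, $c'_0=1$, and
$$c'_i=\sum_{j=1}^ix_jc'_{i-j}\qquad(1\le i\le m).\tag{2}$$

Let $1/t$ be the positive root of $Q$. Since $Q(1/x_1)<0$, we have $t>x_1$. Put $\sigma_j=\sum_{l=j+1}^{m+1}x_lt^{j-l}$. Then $\sigma_0=1$ and $\sigma_j-t\sigma_{j-1}=-x_j$, so
$$Q(z)=(1-tz)(1+\sigma_1z+\dots+\sigma_mz^m).$$
Also $\sigma_j=x_{j+1}/t+O(t^{-2})$ for $1\le j\le m$. Comparing coefficients in
$$\frac{1-tz}{Q(z)}=\frac1{1+\sigma_1z+\dots+\sigma_mz^m}$$
gives
$$t\,c'_{i-1}-c'_i=x_{i+1}/t+O(t^{-2})\qquad(1\le i\le m).$$

For large $x_1$, all these numbers lie in the open interval $(0,1)$. They stay there when $t$ is replaced by a sufficiently close rational. For that rational, $c_i(t)=c'_i$ for $i\le m$. Now (2) gives $d_i=x_i$ by induction. ∎

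### Proof of Lemma 3

Write $G$ as a sum of monomials with coefficients $\pm1$, allowing repetitions. Using $c_0=1$, write the $h$-th monomial as a nonempty product $c_{i(h,1)}\cdots c_{i(h,l_h)}$.

For each pair $(h,j)$, apply Lemma 1 to the system
$$y_0=1,\qquad y_{s+1}=\lfloor ty_s\rfloor\quad(s<i(h,j)),$$
with distinguished unknown $y_{i(h,j)}$. This yields $\mathrm{Star}_{h,j}$, $R_{h,j}$ and $A_{h,j}$. We use disjoint sets of role and concept names for different pairs, and the same index variable.

Take a fresh role name $F$ and fresh concept names $X$ and $X_{h,j}$, $1\le j\le l_h$. Put $X_{h,0}=X$ and $Y_h=X_{h,l_h}$. Let $Y^+$ and $Y^-$ be the disjunctions of the $Y_h$ over the positive and the negative monomials respectively. Let $\mathcal T$ consist of the axioms
$$X_{h,j-1}\sqsubseteq\mathrm{Star}_{h,j},\qquad X_{h,j}\equiv A_{h,j}\sqcap\exists R_{h,j}^-.X_{h,j-1},$$
$$Y_h\sqcap Y_{h'}\sqsubseteq\bot\ \ (h\neq h'),\qquad Y^-\sqsubseteq\exists F.Y^+,\qquad\top\sqsubseteq{\leqslant}1F^-.\top .$$

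Fix $r\in J$, and evaluate the $c_i$ and $G$ at $t=\tau(r)$. In a finite model of $\mathcal T$, Lemma 1(a) gives
$$\sharp X_{h,j}=c_{i(h,j)}\cdot\sharp X_{h,j-1}.$$
Hence $\sharp Y^+-\sharp Y^-=G\cdot\sharp X$. The last two axioms give an injection from $Y^-$ into $Y^+$. So $G\ge0$ whenever $X$ is nonempty.

Conversely, suppose $G\ge0$. Start with a single object in $X$. For each $h$, and successively for $j=1,\dots,l_h$, attach a fresh star from Lemma 1(b) to each member of $X_{h,j-1}$. Put the leaves of these stars that are in $A_{h,j}$ into $X_{h,j}$. The stars do not interfere with each other, since different pairs use different names. We get $\sharp Y^+-\sharp Y^-=G\ge0$, so $F$ can be interpreted as an injection from $Y^-$ into $Y^+$. This is a finite model of $\mathcal T$ with $X$ nonempty.

Finally we internalize $\mathcal T$, as in [8]. Let $C_{\mathcal T}$ be the conjunction of $\neg C\sqcup C'$ over the inclusions $C\sqsubseteq C'$ of $\mathcal T$. Add a transitive role name $U$, with $S\sqsubseteq U$ and $S^-\sqsubseteq U$ for every other role name $S$. The hierarchy stays acyclic, and the other roles stay simple. Put
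$$D_G=X\sqcap C_{\mathcal T}\sqcap\forall U.C_{\mathcal T}.$$

A finite model of $\mathcal T$ with $X$ nonempty becomes a strong model of $D_G[r]$ when $U$ is the full relation. Conversely, let $o$ satisfy $D_G[r]$ in a strong interpretation. The connected component of $o$ under the role names other than $U$ lies in the finite set $\{o\}\cup U^{\mathcal I}(o)$. Since $U$ does not occur in $C_{\mathcal T}$, this component is a finite model of $\mathcal T$ with $X$ nonempty. ∎

### Proof of Theorem 1

Given an integer polynomial $P(y_1,\dots,y_n)$, put
$$P^*=P(d_2-d_3,\ d_4-d_5,\ \dots,\ d_{2n}-d_{2n+1}).$$
This is an integer polynomial in $c_1,\dots,c_{2n+1}$. By Lemma 2, as $r$ ranges over $J$, the arguments of $P$ at $t=\tau(r)$ range over exactly $\mathbb Z^n$.

Apply Lemma 3. For $G=-(P^*)^2$, the concept $D_G[r]$ is satisfiable for some $r\in J$ iff $P$ has an integer zero. For $G=(P^*)^2-1$, it is satisfiable for all $r\in J$ iff $P$ has no integer zero.

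With the first choice, $D_G[r]\sqsubseteq\bot$ holds for all $r\in J$ iff $P$ has no integer zero. The set of such polynomials is not recursively enumerable, because its complement is enumerable and undecidable. ∎

### Proof of Lemma 4

We reduce from the solvability, in positive integers, of a set of linear equations in $x_1,\dots,x_m$ and the products $z_{ij}=x_ix_j$. Every polynomial equation can be put in this form by naming its subterms. We keep the linear equations and must enforce $z_{ij}=x_ix_j$.

Call the parameters $\alpha$ and $\beta$. Put $n=4m+5$ and $h(u)=\lfloor\alpha u\rfloor+1$. Introduce an unknown $B$ and require
$$B\ge4n,\qquad B=h(1)=\lfloor\beta\rfloor,\qquad1\le x_i,z_{ij}<B .$$
Then $B-1\le\alpha<B\le\beta<B+1$, and for integers $u\ge1$,
$$\alpha u<h(u)\le Bu\le\lfloor\beta u\rfloor .\tag{3}$$
So the condition $v=h(u)=\lfloor\beta u\rfloor$ implies $v=Bu$. Using this condition for each multiplication in Horner's rule, introduce
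$$X=\sum_{i=1}^mx_iB^{2i},\qquad Z_j=\sum_{i=1}^mz_{ij}B^{2i}.$$
These numbers, and all intermediate values, are positive and below $B^{2m+1}$. Finally, write $h^n$ for the $n$-th iterate of $h$, put $g(y)=\lfloor\beta h^n(y)\rfloor-h^{n+1}(y)$, and require
$$g(1)=X,\qquad g(x_j)=Z_j\quad(1\le j\le m).$$
With auxiliary unknowns for the floors, this is a 2-system.

*A solution of the equations gives a solution of the system.* Choose $B\ge4n$ above all $x_i$ and $z_{ij}$, and put
$$\alpha=B-B^{-n-1},\qquad\beta=B+XB^{-n}.$$
Then $h(u)=Bu$ for $1\le u\le B^{n+1}$, and $\lfloor\beta u\rfloor=Bu$ for $u\le B^{2m+1}$. So all the conditions in Horner's rule hold. Also $g(y)=Xy$ for $1\le y<B$, which gives the remaining conditions.

*A solution of the system gives a solution of the equations.* Put $\delta=\beta-\alpha\in(0,2)$ and $N=\delta B^n$. Let $1\le y<B$ and $Y=h^n(y)$. From (3) and the definition of $g$,
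$$\alpha^ny\le Y\le B^ny,\qquad g(y)<\delta Y<g(y)+2 .$$

Taking $y=1$ gives $\delta\alpha^n<X+2\le B^{2m+2}$. Since $\alpha^n\ge(B-1)^n\ge B^n/2$, it follows that $N<2B^{2m+2}$.

Since $\alpha\ge B-\delta$, Bernoulli's inequality gives $\alpha^n\ge B^n(1-n\delta/B)$. Therefore
$$0\le Ny-\delta Y\le Ny\cdot\frac{n\delta}B\le\frac{nN^2}{B^n}<\frac{4n}B\le1 .$$
Thus $g(y)<Ny<g(y)+3$. In particular,
$$X<N<X+3,\qquad Z_j<Nx_j<Z_j+3 .$$

It follows that $|Z_j-Xx_j|<3B\le B^2$. Both $Z_j$ and $Xx_j$ are multiples of $B^2$, so they are equal. As $z_{ij}<B^2$ and $x_ix_j<B^2$, comparing digits in base $B^2$ gives $z_{ij}=x_ix_j$. ∎

### Proof of Theorem 2

Let $\Sigma$ be a 2-system. By Lemma 1, $\mathrm{Star}_\Sigma$ is satisfiable for some pair in $J^2$ iff $\Sigma$ is solvable for some positive rational parameters, and in that case it has a finite model. Apply Lemma 4. ∎

### Proof of Lemma 5

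Let $cl$ be the least set that contains $D$, is closed under subconcepts, and contains $\exists T.C$ whenever it contains $\exists S.C$ and $T\sqsubseteq^*S$ is transitive. A *type* is a subset of $cl$ whose characteristic function respects $\neg$ and $\sqcap$.

Consider triples $(\theta,\lambda,\theta')$, where $\theta,\theta'$ are types and $\lambda$ is a set of roles of the schema, closed upwards under $\sqsubseteq^*$. The *reverse* of such a triple is $(\theta',\lambda^-,\theta)$, where $\lambda^-$ consists of the inverses of the roles in $\lambda$. The triple is a *link* if both it and its reverse satisfy the following for every $\exists S.C\in cl\setminus\theta$:

- if $S\in\lambda$, then $C\notin\theta'$;
- if $T\in\lambda$ is transitive and $T\sqsubseteq^*S$, then $\exists T.C\notin\theta'$.

For a type $\theta$, take an unknown $n_L$ for each link $L$ starting at $\theta$, to count the neighbours attached by $L$. The numbers of $S$-neighbours, and of $S$-neighbours in $C$, are then sums of unknowns. Let $\Sigma_\theta$ say that each $\exists S.C\in\theta$ has a witness, and that each number or part restriction in $cl$ holds iff it belongs to $\theta$. This is a 1-system with $t=r$.

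We claim that $D[r]$ has a weak model iff there are a set $\Theta$ of types, one of which contains $D$, and a reversal-closed set $\Lambda$ of links between them, such that for each $\theta\in\Theta$:

- $\Sigma_\theta$ has a solution supported in $\Lambda$;
- for each $L\in\Lambda$ starting at $\theta$, it has such a solution with $n_L\ge1$.

Given a weak model, take the types of all objects and the links of all pairs of objects. For a pair $(o,o')$, consider the finite set consisting of $o'$, all neighbours of $o$ on simple roles, and one witness for each existential restriction in the type of $o$. Counting its members by their links from $o$ gives the required solution.

Conversely, build a tree. Its root has a type containing $D$, and receives children according to a solution for that type. A node reached by a link $L$ chooses a solution in which the reverse of $L$ occurs. Its parent accounts for one such neighbour, and all other neighbours are fresh children.

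Let $\mathcal E(S)$ be the set of ordered pairs of adjacent nodes whose link contains $S$. Interpret $S$ as the union of $\mathcal E(S)$ and the transitive closures of $\mathcal E(T)$ for all transitive $T\sqsubseteq^*S$. This respects inversion, transitivity and the hierarchy. Simple roles gain no pairs, so they have the prescribed finite counts.

Interpret concept names according to the types. By induction on concepts, a node satisfies exactly those members of $cl$ that are in its type. For $\exists S.C$ outside the type, the second link condition propagates the absence of $\exists T.C$ along every $T$-path, and the first excludes $C$ at its end. This proves the claim.

There are finitely many pairs $(\Theta,\Lambda)$. For each, conjoin the required systems with their unknowns renamed apart. ∎

### Proof of Lemma 6

The substitution $t\mapsto-t$ reduces the left side to the right side. Assume that no $f$ and $\varepsilon$ as in the statement exist. We construct an integer solution.

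Add a coordinate $x_0=1$, so that $a_i$ and $b_i$ become linear forms on $\mathbb R^{d+1}$. Substitute $t=t_0+1/s$, where $s\to+\infty$.

If $t_0$ is rational, multiply each inequality by $s$ and by the denominator of $t_0$. This gives an open system with parameter $s$, equivalent to the old one for $s>0$, and we work with it instead. So there are two cases:

- **Case A:** $t=s$. Put $K=\mathbb Q$.
- **Case B:** $t=t_0+1/s$ with $t_0$ irrational. Put $K=\mathbb Q(t_0)$.

**Curves.** Order the field $K(s)$ by the behaviour of its elements as $s\to+\infty$. A *curve* is a vector $x\in K(s)^{d+1}$ with $x_0=1$ and all $\ell_i(t,x)>0$. We abbreviate $\ell_i(t,x)$ to $\ell_i(x)$.

Let $f$ be a nonzero rational linear form in $x_1,\dots,x_d$. Fourier–Motzkin elimination over $K(s)$ describes the values of $f$ on curves as an open interval with endpoints in $K(s)\cup\{\pm\infty\}$. The elimination makes finitely many sign tests, so it is also valid at every large real $s$. By our assumption, the interval is nonempty and has an endpoint that is infinite or of positive degree. Hence $f$ is unbounded on some curve.

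The rational forms bounded on a given curve make up a vector space. So we can choose finitely many curves $x^0,\dots,x^{Q-1}$ such that
$$\text{every rational linear form bounded on all }x^\nu\text{ is a multiple of }x_0.\tag{4}$$

Replace each $x^\nu$ by the midpoint between it and the mean of all the chosen curves. This is an invertible linear change, so (4) is preserved. The degree of $\ell_i(x^\nu)$ is now independent of $\nu$, since leading terms of positive elements cannot cancel.

Call $i$ *bounded* if this degree is at most 0, and *unbounded* otherwise. Let $E$ be the rational span of the pairs $(a_i,b_i)$ with $i$ bounded. For $(a,b)\in E$, the form $a+tb$ is bounded on every $x^\nu$.

**Case A.** Put $e=(1,0,\dots,0)$ and $V=\{0\}\times\mathbb Q^d$.

*Step 1: passing to polynomials.* Expand each curve at infinity as $x^\nu=\sum_jx^{\nu,j}t^j$. By (4), the vectors $x^{\nu,j}$ with $j\ge1$ span $V$. So there are rationals $\gamma_{\nu\mu j}$, finitely many of them nonzero, with
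$$x^{\nu,0}-e=\sum_{\mu}\sum_{j\ge1}\gamma_{\nu\mu j}\,x^{\mu,j}.$$
Put
$$\tilde x^\nu=x^\nu-\sum_{\mu}\sum_{j\ge1}\gamma_{\nu\mu j}\,t^{-j}x^\mu ,$$
and let $z^\nu$ be the polynomial part of $\tilde x^\nu$. Its constant term is $e$, and its other coefficients lie in $V$.

The matrix taking $(x^\nu)$ to $(\tilde x^\nu)$ is $I+O(1/t)$, and so is its inverse. Thus a form bounded on all $z^\nu$ is bounded on all $x^\nu$. By (4), the nonconstant coefficients of the $z^\nu$ span $V$.

Also, $\ell_i(\tilde x^\nu)$ has the same leading term as $\ell_i(x^\nu)$, and $\ell_i(z^\nu)=\ell_i(\tilde x^\nu)+O(1)$. For bounded $i$, the polynomial $\ell_i(z^\nu)$ is therefore constant, and equals its value $a_i(e)$ at $t=0$. For unbounded $i$, it has a positive leading coefficient and a positive degree independent of $\nu$.

*Step 2: merging the polynomials.* Put $t=\sigma^Q$ and
$$z=z^0+\sum_{\nu=1}^{Q-1}\sigma^{-\nu}(z^\nu-z^0).$$
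Each $z^\nu-z^0$ is divisible by $\sigma^Q$, so $z=\sum_{j=0}^nv_j\sigma^j$ is a polynomial with $v_0=e$. Different summands use exponents in different classes modulo $Q$, so $v_1,\dots,v_n$ span $V$.

Let $\pi_i(\sigma)=a_i(z)+\sigma^Qb_i(z)$. For bounded $i$, this polynomial is the constant $a_i(e)$. For unbounded $i$, it has positive degree and a positive leading coefficient.

*Step 3: choosing the rounding errors.* Fix any real solution $(t^*,y)$, with $y_0=1$. Consider the $\mathbb Q$-linear map
$$E\to\mathbb R,\qquad(a,b)\mapsto a(y-e)+t^*b(y).$$
If $b=0$, then $a$ is a multiple of $x_0$ by (4), so the value is 0. The map therefore depends only on $b$, and equals $b(u)$ for some $u\in\mathbb R^{d+1}$. In particular,
$$a_i(e)+b_i(u)=\ell_i(t^*,y)>0\qquad\text{for bounded }i.\tag{5}$$
Since $v_0,\dots,v_n$ span $\mathbb R^{d+1}$, we can write $u=\sum_{j=0}^n\eta_jv_j$ with real $\eta_j$.

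*Step 4: realizing the errors.* Let $\Delta$ be a common denominator of the $v_j$, and let $\sigma$ be a large multiple of $\Delta$. Put $N_j=\sigma^j$ for $0\le j<Q$, and $w_{-1}=\sigma^Q$. For $j=0,\dots,n$ in turn, let $N_{j+Q}$ be a multiple of $\Delta$ nearest to $w_{j-1}N_j$, and put
$$w_j=(N_{j+Q}+\eta_j)/N_j .$$

By induction, as $\sigma\to\infty$ we have $N_j\sim\sigma^j$ and $w_j-w_{j-1}=O(\sigma^{-j})$. Now give the parameter the value $t=w_n$. Then $t\to+\infty$ and
$$tN_j=N_{j+Q}+\eta_j+O(1/\sigma)\qquad(0\le j\le n).$$

The vector $x=\sum_{j=0}^nN_jv_j$ is integral and has $x_0=1$. Moreover,
$$\ell_i(t,x)=\sum_{j=0}^n\bigl(N_j\,a_i(v_j)+N_{j+Q}\,b_i(v_j)\bigr)+b_i(u)+O(1/\sigma).$$
The sum is $\pi_i$ with each power $\sigma^j$ replaced by $N_j$. So $\ell_i(t,x)$ tends to $+\infty$ for unbounded $i$, and to the positive number (5) for bounded $i$. For large $\sigma$, the pair $(t,x)$ is an integer solution.

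**Case B.** Add the pairs $(x_0,0)$ and $(0,x_0)$ to the generators of $E$. Since $t$ is bounded, $a+tb$ is still bounded on the chosen curves for every $(a,b)$ in the complex span of $E$. On the real span $E_{\mathbb R}$, define the functionals
$$\varphi_\nu(a,b)=\lim_{s\to\infty}(a+tb)(x^\nu),\qquad\psi_w(a,b)=(a+t_0b)(w)\quad(w\in\mathbb R^{d+1}).$$

*Step 1: their common kernel is spanned by $(-t_0x_0,x_0)$.* This pair lies in the kernel. The kernel is defined by linear equations over $K$, so it suffices to consider a member $(a,b)$ with coefficients in $K$.

The $\psi_w$ give $a=-t_0b$. The $\varphi_\nu$ then give $b(x^\nu)/s\to0$. Being a rational function, $b(x^\nu)$ is bounded.

Let $\gamma$ be a field automorphism of $\mathbb C$, and let $b^\gamma$ be obtained by applying it to the coefficients of $b$. If $\gamma(t_0)=t_0$, then $b^\gamma=b$. Otherwise, $(-\gamma(t_0)b^\gamma,b^\gamma)$ lies in the complex span of $E$. Hence $(t-\gamma(t_0))\,b^\gamma(x^\nu)$ is bounded, and its first factor has a nonzero limit. In both cases $b^\gamma$ is bounded on all $x^\nu$.

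The complex span of all the $b^\gamma$ is invariant under the automorphisms of $\mathbb C$. Its reduced echelon basis is therefore fixed by them, and so is rational. By (4), this basis consists of multiples of $x_0$. Hence $b$ is a multiple of $x_0$, as required.

*Step 2: a positive functional.* Consider the set of reals $t'$ for which some linear functional $\varphi$ on $E_{\mathbb R}$ satisfies
$$\varphi(x_0,0)=1,\qquad\varphi(0,x_0)=t',\qquad\varphi(a_i,b_i)>0\ \text{ for all bounded }i .$$
This set is a projection of a set defined by rational linear conditions, so it is an interval with rational or infinite endpoints. It contains $t_0+1/s$ for all large $s$, as we see by evaluating $a+tb$ at $x^0(s)$. Since $t_0$ is irrational, it also contains $t_0$.

Let $\varphi^*$ be a witness for $t'=t_0$. It vanishes on $(-t_0x_0,x_0)$. By Step 1, it is a linear combination of the $\varphi_\nu$ and the $\psi_w$.

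*Step 3: rounding.* The mean of the $\varphi_\nu$ is nonnegative on $(a_i,b_i)$ for bounded $i$. Moving it slightly towards $\varphi^*$ gives a functional $\sum_\nu\lambda_\nu\varphi_\nu+\psi_w$ that is positive on these pairs and has all $\lambda_\nu>0$. Its value at $(x_0,0)$ is $\sum_\nu\lambda_\nu+w_0=1$.

Perturb the $\lambda_\nu$ and $w_0$, keeping these properties, so that the $\lambda_\nu$ become linearly independent over the countable field $K$. Put
$$x(s)=\sum_\nu\lambda_\nu x^\nu(s)+w .$$
Then $x_0(s)=1$, and every $\ell_i(x(s))$ tends to a positive limit or to $+\infty$.

Let $f$ be a nonzero integer form in $x_1,\dots,x_d$. The coefficients of the positive powers of $s$ in the $f(x^\nu)$ lie in $K$, and by (4) they are not all zero. By the choice of the $\lambda_\nu$, the function $f(x(s))$ is unbounded.

Weyl's theorem therefore applies to the polynomial part of $(x_1(s),\dots,x_d(s))$. Along some sequence $s\to\infty$, the distance from $x(s)$ to $\{1\}\times\mathbb Z^d$ tends to zero. The coefficients of the $\ell_i$ stay bounded, so the nearest integer vector is eventually a solution. ∎

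### Proof of Lemma 7

Add $t>0$ and $1-t>0$ to the system. We use recursion on $d$. For $d=0$, we only have to solve linear inequalities in $t$.

For $d\ge1$, run two searches in parallel. The first looks for an integer solution with rational $t$. The second looks for nonzero integer linear forms $f_1,\dots,f_m$ and $H\in\mathbb N$ such that
$$\text{every real solution satisfies }|f_j(x)|\le H\text{ for some }j.\tag{6}$$
Each instance of (6) is decidable by Tarski's theorem.

If an integer solution exists, the first search can succeed, because the inequalities are strict. If none exists, Lemma 6 applies on both sides of each $t_0\in[0,1]$. A real solution at $t_0$ itself is also a solution at slightly larger $t$, so the two forms obtained cover a full neighbourhood of $t_0$. Compactness of $[0,1]$ then gives (6). Thus one of the searches terminates.

If the first terminates, answer yes. If the second terminates, every integer solution lies on one of the finitely many hyperplanes $f_j(x)=c$, with $c\in\mathbb Z$ and $|c|\le H$. The integer points of such a hyperplane, if there are any, have a computable affine parametrization by $\mathbb Z^{d-1}$. Substituting it gives an open system in $d-1$ unknowns. Answer yes iff one of these systems has an integer solution. ∎

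### Proof of Theorem 3

By Lemma 5, it suffices to decide whether a 1-system is solvable for some $t\in J$.

Write its linear conditions, including the nonnegativity of the unknowns, as inequalities $c(x)\ge0$. Over the integers these are equivalent to $c(x)+1>0$. Add $p<qt<p'$.

Replace each condition $u\le tv$ by the disjunction of $u=v=0$ and $u<tv$. This preserves solvability for some $t$: a small increase of $t$ keeps all strict conditions, and makes $u\le tv$ strict whenever $v>0$.

Distributing the disjunctions gives finitely many open systems. In an integer solution of an open system, $t$ can be taken rational. Apply Lemma 7. ∎

### Proof of Proposition 1

Take $J=\mathbb Q\cap(0,1)$, so that $t=r/(1-r)$. The condition $u\ge tv$ is equivalent to $v\le(1-r)(u+v)$, which has the form (1) with index $1-r$. So the construction of Lemma 1, with indices $r$ and $1-r$, also handles the conditions $u\ge tv$, $u<tv$ and $u=tv$. By hypothesis, we can then decide whether a system with such conditions is solvable for some rational $t>0$.

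After an integer translation, assume $0<\xi<1$. Let $P\in\mathbb Z[X]$ be the minimal polynomial of $\xi$. Choose positive integers $k,h$ with $2<k/h<\kappa$. Write $P^h=\sum_{j=0}^ng_jX^j$, padding with zeros so that $n\ge k$, and put $C=1+\sum_jj|g_j|$.

Let $I\subseteq(0,1)$ be an open interval with rational endpoints that contains $\xi$ and has no other root of $P$ in its closure. Let $\Sigma_I$ be the system
$$t\in I,\qquad y_0\ge1,\qquad\Bigl|\sum_jg_jy_j\Bigr|\le C,$$
$$y_{j+1}=ty_j\quad(j<k),\qquad y_{j+1}=\lfloor ty_j\rfloor\quad(k\le j<n).$$
As $t<1$, the recurrences give $|y_j-t^jy_0|\le j$. Hence
$$\Bigl|\sum_jg_jy_j-P(t)^hy_0\Bigr|\le C-1.\tag{7}$$

Suppose $\Sigma_I$ is solvable at a reduced fraction $t=u/v$. Then $v^k$ divides $y_0$, and (7) gives $|P(t)|^h\le2Cv^{-k}$. On $I$, the value $|P(t)|$ is at least a positive constant times $|t-\xi|$. Since $k/h>2$, Roth's theorem leaves only finitely many such $t$. So $\Sigma_I$ is unsolvable once $I$ is small enough, and the assumed algorithm finds such an $I$.

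From this $I$ and a bound for $|P'|$ on $[0,1]$, compute $v_0$ such that, for $v>v_0$, the inequality $|\xi-u/v|<v^{-\kappa}$ implies both $u/v\in I$ and $|P(u/v)|^hv^k\le1$. This is possible because $k<h\kappa$. By (7), any such fraction would solve $\Sigma_I$ with $y_0=v^k$. Hence $v_0$ is the required bound. ∎
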